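# An upper bound theorem for Lagrangians of hypergraphs on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The facets of a triangulated $(r-1)$-sphere form an $r$-uniform hypergraph. We ask how large its Lagrangian can be. For boundaries of simplicial polytopes, we prove that the maximum has exact order $\gamma^r r^{-r-1/2}$, where $\gamma=1.3342\ldots$ is an explicit constant. Cyclic polytopes with about $1.553\,r$ vertices attain this order. For arbitrary triangulated spheres, we establish a weighted form of the upper bound theorem, which determines the maximum within a factor $O(\sqrt r)$. The boundary of the simplex is extremal if and only if $r\le5$.

## 1 Introduction

The Lagrangian measures the largest edge density that can be obtained by blowing up a hypergraph, and it is a basic tool in Turán problems. In this paper, we study Lagrangians of hypergraphs that come from triangulations of spheres.

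Let $G=(V,E)$ be an $r$-uniform hypergraph ($r$-graph), with $r\ge2$ and $n=|V|$. For $\mathbf x\in\mathbb R_+^V$ and $A\subseteq V$, write $\mathbf x^A=\prod_{v\in A}x_v$. The weight polynomial and the Lagrangian of $G$ are
$$
w(G,\mathbf x)=\sum_{F\in E}\mathbf x^F,\qquad
\lambda(G)=\max\Big\{w(G,\mathbf x):\ \mathbf x\in\mathbb R_+^V,\ \sum_v x_v=1\Big\}.
$$
We call $G$ a *sphere $r$-graph* if $E$ is the set of facets of a simplicial complex homeomorphic to $S^{r-1}$. It is *polytopal* if this complex is the boundary of a simplicial $r$-polytope. In that case, $r!\,\lambda(G)$ is the largest probability that $r$ independent, identically distributed vertices span a facet.

Motzkin and Straus [13] proved that a graph with clique number $k$ has Lagrangian $\frac12(1-\frac1k)$. Chang, Xiao and Zhang [5] designed a gradient projection algorithm for Lagrangians and tested it on subdivisions of the icosahedron. They observed, without proof, the value $1/27$ at every level of subdivision. This value has an elementary explanation (Section 4.2). In fact, only finitely many Lagrangians occur on spheres of any given dimension, which suggests the following question.

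*Which triangulations of $S^{r-1}$ have the largest Lagrangian, and how large is it?*

The first candidate is the boundary of the simplex. It is the complete $r$-graph $K_{r+1}^r$, and
$$
\lambda(K_{r+1}^r)=(r+1)^{1-r}\sim \frac re\, r^{-r}.
$$

To our knowledge, the question has not been considered before. The spectral radius of planar hypergraphs was studied in [7, 11]. Lagrangians of $r$-graphs in which each $(r-1)$-set lies in at most one edge arise in the Turán problem for generalized triangles [8, 14]. The averaging argument used there also applies to spheres, but it gives only $\lambda(G)\le(e+o(1))^r r^{-r}$. The upper bound theorem of McMullen [12] and Stanley [16] says that cyclic polytopes have the most facets, so it bounds $w(G,\mathbf x)$ when all weights are equal. Its extension to Minkowski sums [1] distinguishes several classes of vertices in a Cayley polytope. For the Lagrangian, both the weights and the number of vertices are unrestricted.

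Let $\rho\approx0.6438$ be the root in $(0,1)$ of $2(1-\rho)e^\rho=2-\rho$, and let
$$
\gamma=e^{1-\rho}\sqrt{\rho(2-\rho)}\approx1.3342 .
$$
Denote by $\Lambda_r$ the supremum of $\lambda(G)$ over polytopal $r$-graphs. Our main result (Theorems 3.3 and 3.6) is that, for absolute constants $C_1,C_2>0$,
$$
C_1\,\gamma^r r^{-r-1/2}\ \le\ \Lambda_r\ \le\ C_2\,\gamma^r r^{-r-1/2}. \tag{1}
$$
The lower bound comes from cyclic polytopes. Every sphere $r$-graph, polytopal or not, satisfies $\lambda(G)\le(\gamma/r)^r$, and nearly extremal weightings are nearly uniform on about $r/\rho$ vertices (Theorem 3.2). Thus the simplex is exponentially far from extremal in high dimension. We also show that it is extremal exactly for $r\le5$ (Theorem 4.2).

The paper is organized as follows. Section 2 proves a weighted upper bound inequality for all spheres. Section 3 derives the asymptotic estimates from it. Section 4 treats low dimensions, and Section 5 lists the questions that remain.

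## 2 A weighted upper bound inequality

A *face* of $G$ is a subset of an edge. Operations on vectors are taken coordinatewise.

**Definition 2.1.** For $\mathbf q\in[0,1]^V$, let
$$
\Phi(G,\mathbf q)=\sum_{F\in E}(\sqrt{\mathbf q})^{F}(1-\mathbf q)^{V\setminus F}.
$$

**Definition 2.2.** The *join* $G*G'$ of vertex-disjoint hypergraphs has the edges $F\cup F'$, where $F\in E(G)$ and $F'\in E(G')$.

Joins of spheres are spheres, joins of polytopal hypergraphs are polytopal, and $\Phi$ is multiplicative under joins.

We use one standard fact from commutative algebra. Let $G$ be a sphere $r$-graph and $b=n-r$. Let $I\subset\mathbb C[X_v:v\in V]$ be generated by the monomials $X^A$ for which $A$ is not a face. Then $\mathbb C[X]/I$ has a $\mathbb Z^V$-graded free resolution
$$
0\to L_b\to\cdots\to L_1\to L_0=\mathbb C[X] \tag{2}
$$
in which $L_b$ has rank one, with a generator of multidegree $(1,\dots,1)$. This is the Gorenstein property of spheres together with Hochster's formula [4, Sections 5.5 and 5.6].

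The next proof builds a polynomial analogous to the Bezoutian of a complete intersection [15], and applies to it the rank argument of Croot, Lev and Pach [6].

**Lemma 2.3.** *Let $G$ be a sphere $r$-graph, and let $V_1,\dots,V_m$ partition $V$. Suppose that $\mathbf q$ has a constant value $q_i\in(0,1)$ on each $V_i$. For nonnegative integers $b_1,\dots,b_m$ with sum $b$, put*
$$
E'=\{F\in E:\ |V_i\setminus F|=b_i\text{ for all }i\}.
$$
*Then $\sum_{F\in E'}(\sqrt{\mathbf q})^{F}(1-\mathbf q)^{V\setminus F}\le2$.*

*Proof.* Assume $E'\neq\emptyset$. Let $T=\mathbb C[y_1,\dots,y_b]$, where $b_i$ of the variables are assigned to class $i$. Give these variables, and the variables $X_v$ with $v\in V_i$, the degree $d_i=-\log q_i>0$. Put
$$
d=\sum_i(|V_i|-b_i)d_i .
$$
For $v\in V_i$, choose a generic affine function $\ell_v$ of the variables of class $i$. Then any $b_i$ of these functions have exactly one common zero in $\mathbb C^{b_i}$, and any $b_i+1$ have none. The substitution $X_v\mapsto\ell_v$ does not increase degrees. It turns (2) into a complex $L'_\bullet$ of free $T$-modules.

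*Step 1: $L'_\bullet$ resolves a set of $|E'|$ points.* For $\eta\in\mathbb C^b$, let $A=\{v:\ell_v(\eta)\ne0\}$. We have $|V_i\setminus A|\le b_i$ for all $i$. Hence $A$ is either a nonface or a member of $E'$. Each $F\in E'$ arises from exactly one point $\eta_F$.

Localize (2) at the point $\ell(\eta)$. If $A$ is a nonface, then $I$ becomes the unit ideal, so the complex is split exact. If $A=F\in E'$, then $I$ becomes $(X_v:v\notin F)$, so the complex is homotopy equivalent to the Koszul complex on these variables. Both properties survive the substitution. In the second case, the functions $\ell_v$ with $v\notin F$ are affine coordinates centred at $\eta_F$. Therefore $L'_\bullet$ is a free resolution of
$$
T/IT\cong\bigoplus_{F\in E'}\mathbb C_F ,
$$
where $\mathbb C_F$ is the residue field at $\eta_F$.

*Step 2: a polynomial of degree at most $d$.* Let $K_\bullet$ be the Koszul complex over $\mathbb C[y,y']$ on the elements $t_l=y_l-y_l'$, with exterior generators $\epsilon_l$. Give $y'_l$ and $\epsilon_l$ the degree of $y_l$. We write $\partial$ for all differentials.

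In the coordinates $(t,y')$, define a $\mathbb C[y']$-linear operator $h$ as follows. On terms of ordinary degree $i$ in $t$ and exterior degree $j$, it is
$$
h=\frac1{i+j}\sum_l\epsilon_l\wedge\frac{\partial}{\partial t_l},
$$
and it is zero if $i+j=0$. This is the usual contracting homotopy. It preserves the weighted degree. Moreover, $\partial h+h\partial$ is the identity in positive exterior degree, and $\partial hf=f-f|_{y=y'}$ in exterior degree zero.

Define $T$-linear maps $\varphi_j:L'_j\to K_j$ by $\varphi_0(1)=1$ and
$$
\varphi_j(g)=h\,\varphi_{j-1}(\partial g)
$$
for each element $g$ of a homogeneous basis of $L_j$. By induction, $\deg\varphi_j(g)\le\deg g$. The generator of $L_b$ has degree $\sum_i|V_i|d_i$. Its image is therefore $\beta(y,y')\,\epsilon_1\wedge\dots\wedge\epsilon_b$ for a polynomial $\beta$ with $\deg\beta\le d$.

*Step 3: $\beta(\eta_F,\eta_{F'})\ne0$ if and only if $F=F'$.* Substitute $y'=\eta_{F'}$. Then $K_\bullet$ becomes a free resolution of $\mathbb C_{F'}$, and $\varphi$ becomes a chain map. Indeed, for $j=1$ the element $\partial g\in IT$ vanishes at $\eta_{F'}$, while for $j\ge2$ the element $\varphi_{j-1}(\partial g)$ is a cycle by induction. In both cases $\partial h$ fixes that element.

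This chain map lifts the projection $T/IT\to\mathbb C_{F'}$. Consider the induced map
$$
\operatorname{Tor}^T_b(T/IT,\mathbb C_F)\longrightarrow\operatorname{Tor}^T_b(\mathbb C_{F'},\mathbb C_F).
$$
Its source is $\operatorname{Tor}_b^T(\mathbb C_F,\mathbb C_F)\cong\mathbb C$. It is an isomorphism if $F=F'$, and its target is zero otherwise. Both resolutions end in position $b$ with a module of rank one. Thus the source is all of $L'_b\otimes\mathbb C_F$, the target is a subspace of $K_b\otimes\mathbb C_F$, and the map is multiplication by $\beta(\eta_F,\eta_{F'})$. This proves the claim.

*Step 4: the rank bound.* By Step 3, the matrix $(\beta(\eta_F,\eta_{F'}))_{F,F'\in E'}$ has rank $|E'|$. Every monomial of $\beta$ has degree at most $d/2$ in $y$ or in $y'$. Grouping the monomials by this factor, we obtain
$$
|E'|\le2\,\#\{\alpha:\deg y^\alpha\le d/2\}\le2e^{d/2}\sum_\alpha e^{-\deg y^\alpha}=2e^{d/2}\prod_i(1-q_i)^{-b_i}.
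$$
Each term of the sum in the lemma equals $e^{-d/2}\prod_i(1-q_i)^{b_i}$, so the result follows. ∎

Taking powers now removes both the factor 2 and the restriction to $E'$.

**Theorem 2.4.** *Every sphere $r$-graph $G$ satisfies $\Phi(G,\mathbf q)\le1$ for all $\mathbf q\in[0,1]^V$.*

*Proof.* By continuity, we may assume $\mathbf q\in(0,1)^V$. Form the join of $k$ copies of $G$, and let the $k$ copies of each vertex be one class. There are at most $(k+1)^n$ choices for $(b_1,\dots,b_n)$. Lemma 2.3 gives $\Phi(G,\mathbf q)^k\le2(k+1)^n$. Take $k$th roots and let $k\to\infty$. ∎

## 3 Asymptotic analysis

In this section we scale weightings so that $\sum_vx_v=r$. The maximum of $w(G,\mathbf x)$ is then $r^r\lambda(G)$. We first identify the constants.

**Lemma 3.1.** *The function $\psi(q)=-(1-q)\log(1-q)/\sqrt q$ has a unique maximizer $s^2$ in $(0,1)$, where $s>0$. With $\kappa=\psi(s^2)$, we have*
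$$
\rho=-\log(1-s^2)=\frac{2s^2}{1+s^2},\qquad \kappa=\frac{\rho(1-s^2)}{s},\qquad \gamma=e\kappa . \tag{3}
$$

*Proof.* The derivative $\psi'(q)$ has the sign of $2q/(1+q)+\log(1-q)$. This function is strictly concave, vanishes at $0$ with slope $1$, and tends to $-\infty$ at $1$. So it has exactly one zero $s^2$ in $(0,1)$. The substitution $s^2=\rho/(2-\rho)$ gives the equation defining $\rho$, and (3) follows. ∎

Numerically, $s\approx0.6890$. For $x\ge0$, let $q(x)\in[0,1)$ solve $\kappa\sqrt q/(1-q)=x$, and put
$$
\delta(x)=x+\log(1-q(x)).
$$
For $x>0$ we have $\delta(x)/x=1-\psi(q(x))/\kappa$. This ratio is continuous and nonnegative, vanishes only at $x=\rho$, and tends to $1$ as $x\to0$ or $x\to\infty$.

**Theorem 3.2.** *Let $G$ be a sphere $r$-graph.*

*1) We have $\lambda(G)\le(\gamma/r)^r$.*

*2) For each $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $r$ and $G$, with the following property. If $\mathbf x\ge0$, $\sum_vx_v=r$ and $w(G,\mathbf x)\ge\gamma^re^{-t}$, then*
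$$
\sum_{v:\ |x_v-\rho|>\varepsilon}x_v\le C_\varepsilon\, t .
$$

*Proof.* Put $q_v=q(x_v)$. By Theorem 2.4,
$$
w(G,\mathbf x)=\frac{\kappa^r\,\Phi(G,\mathbf q)}{(1-\mathbf q)^V}\le\kappa^r\exp\Big(\sum_v\big(x_v-\delta(x_v)\big)\Big)=\gamma^r\exp\Big(-\sum_v\delta(x_v)\Big).
$$
The first assertion follows from $\delta\ge0$. The second follows because $\delta(x)/x$ has a positive lower bound on $\{x>0:|x-\rho|>\varepsilon\}$. ∎

**Theorem 3.3.** *The facet hypergraph $G$ of the cyclic $r$-polytope with $n=\lceil r/\rho\rceil$ vertices satisfies $\lambda(G)\ge C_1\gamma^rr^{-r-1/2}$ for an absolute constant $C_1>0$.*

*Proof.* Let $k=\lfloor r/2\rfloor$ and $m=n-r+k$. The cyclic polytope has at least $\binom mk$ facets [12, 17]. By (3), $k=s^2m+O(1)$. Stirling's formula therefore gives
$$
\binom mk s^{2k}(1-s^2)^{n-r}=\Theta(r^{-1/2}).
$$
Also $(r/n)^r=\Theta(\rho^r)$ and $(1-s^2)^{-n}=\Theta(e^r)$. The uniform weighting yields
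$$
r^r\lambda(G)\ge\binom mk\Big(\frac rn\Big)^r=\Theta(r^{-1/2})\Big(\frac{e\rho(1-s^2)}s\Big)^r=\Theta(r^{-1/2})\,\gamma^r. \qquad ∎
$$

### 3.1 Further results based on shellings

A factor $\sqrt r$ separates Theorems 3.2 and 3.3. To remove it for polytopes, we use shellings, as in the proofs of the upper bound theorem in [2, 12].

Given an ordering of $E$, let $R(F)$ be the set of $v\in F$ such that $F\setminus\{v\}$ lies in an earlier edge. If the ordering is a shelling, then the faces that first appear in $F$ are exactly the sets $A$ with $R(F)\subseteq A\subseteq F$. For a polytopal $G$ and any vertex $v$, there is a shelling in which the edges containing $v$ come first, and its reverse is again a shelling [3], [17, Lecture 8]. Reversal replaces $R(F)$ by $F\setminus R(F)$.

For $\mathbf p\in[0,1)^V$, let $S_{\mathbf p}$ be a random set containing each $v$ independently with probability $p_v$. Define
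$$
\Psi(G,\mathbf p)=\Pr(S_{\mathbf p}\text{ is a face of }G).
$$

**Lemma 3.4.** *Let $G$ be polytopal, $\mathbf p\in[0,1)^V$ and $u_v=(1+p_v)/(1-p_v)$. Then*

*1) $\Phi(G,\mathbf p)\le\Psi(G,\mathbf p)$;*

*2) $\displaystyle\Big(\sum_vp_v-r\Big)\Psi(G,\mathbf p)\le\frac{n^{3/4}}2\Big(\frac{w(G,\mathbf u)}{\mathbf u^V}\Big)^{1/2}$.*

*Proof.* A shelling and its reverse give
$$
\Psi(G,\mathbf p)=\sum_F\mathbf p^{R(F)}(1-\mathbf p)^{V\setminus F}=\sum_F\mathbf p^{F\setminus R(F)}(1-\mathbf p)^{V\setminus F}.
$$
Averaging the two sums and applying the arithmetic–geometric mean inequality proves 1).

For 2), let $J_v(\mathbf p)$ be the probability that $S_{\mathbf p}\setminus\{v\}$ is a face while $S_{\mathbf p}\cup\{v\}$ is not. Let $\chi$ be the indicator of the event that $S_{\mathbf p}$ is a face. The covariance of $\chi$ with the indicator of $v\in S_{\mathbf p}$ is $-p_v(1-p_v)J_v(\mathbf p)$. Hence
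$$
\sum_vp_v(1-p_v)J_v(\mathbf p)=\mathbb E\Big[\Big(\sum_vp_v-|S_{\mathbf p}|\Big)\chi\Big].
$$
Faces have at most $r$ elements, and the variances of $|S_{\mathbf p}|$ and $\chi$ are at most $n/4$ and $1/4$. It follows that
$$
\Big(\sum_vp_v-r\Big)\Psi(G,\mathbf p)\le\sum_vp_v(1-p_v)J_v(\mathbf p)\le\frac{\sqrt n}4. \tag{4}
$$

Fix $v$, and take a shelling that starts with the edges containing $v$. The faces $A$ for which $A\cup\{v\}$ is not a face are those that first appear in an edge avoiding $v$. Thus, for every $\mathbf p$,
$$
J_v(\mathbf p)=\sum_{F\not\ni v}\mathbf p^{R(F)}(1-\mathbf p)^{V\setminus(F\cup\{v\})}.
$$
Put $\mathbf q=\mathbf p^2$ and $B=\sum_F(1/\mathbf u)^{V\setminus F}=w(G,\mathbf u)/\mathbf u^V$. Since $(1-\mathbf p)^2=(1-\mathbf q)/\mathbf u$, the Cauchy–Schwarz inequality gives
$$
J_v(\mathbf p)^2\le J_v(\mathbf q)\,u_vB .
$$
We also have $p_v(1-p_v)\sqrt{u_v}=\sqrt{q_v(1-q_v)}$. Using Cauchy–Schwarz again, and then the right inequality of (4) at $\mathbf q$, we get
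$$
\sum_vp_v(1-p_v)J_v(\mathbf p)\le\sqrt B\sum_v\sqrt{q_v(1-q_v)J_v(\mathbf q)}\le\sqrt B\,\Big(n\cdot\frac{\sqrt n}4\Big)^{1/2}.
$$
The left inequality of (4) completes the proof. ∎

Lemma 3.4 bounds one value of the weight polynomial by the square root of another. To compare the two values, we need an inequality in one variable. Set
$$
a=\frac{\rho(1-s)}{\sqrt s}\approx0.2412,\qquad c=\frac{\rho(1-s)}{1+s}\approx0.1185 .
$$
By (3), $a^2=\kappa c$. The only numerical facts used below are $a\in(0.24,1)$, $c<0.12$, $s>0.6$ and $s/\rho>1.06$. For $p\in[0,1)$ and $u=(1+p)/(1-p)$, define
$$
M(p)=(1-p)\exp\Big(\frac{a\sqrt p}{1-p}\Big),\qquad N(p)=u^{-1/2}e^{cu/2}.
$$

**Lemma 3.5.** *We have $N(1/3)<1$. Moreover,*

*1) $N(p)\le M(p)$ for $1/3\le p<1$;*

*2) $1-3p+3pN(1/3)\le M(p)$ for $0\le p\le1/3$.*

*Proof.* First, $N(1/3)=e^c/\sqrt2<0.8<2/3+a/\sqrt3$. For $p\le1/3$ we have $\sqrt p\ge\sqrt3\,p$, and hence
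$$
M(p)\ge1-p+a\sqrt p\ge1-3p+3p\Big(\frac23+\frac a{\sqrt3}\Big).
$$
This proves 2).

For 1), we must show that
$$
D(u):=2\log\frac{M(p)}{N(p)}=\log\frac{4u}{(1+u)^2}+a\sqrt{u^2-1}-cu
$$
is nonnegative for $u\ge2$. At $u_0=(1+s)/(1-s)>4$, the identities (3) give
$$
D(u_0)=\log(1-s^2)+2\rho-\rho=0,\qquad u_0D'(u_0)=-s+\frac{\rho(1+s)^2}{2s}-\rho=0 .
$$
Furthermore,
$$
(u^2-1)^{3/2}D''(u)=\Big(1-\frac2u-\frac1{u^2}\Big)\frac{(u-1)^{3/2}}{(u+1)^{1/2}}-a .
$$
The product on the right is nonpositive for $2\le u\le1+\sqrt2$, increases afterwards, and exceeds $1$ at $u=4$. So there is $u_1\in(2,4)$ such that $D$ is concave on $[2,u_1]$ and convex on $[u_1,\infty)$. Convexity and the double zero at $u_0$ give $D\ge0$ on $[u_1,\infty)$. Since $D(2)=\log(8/9)+\sqrt3\,a-2c>0$, concavity gives $D\ge0$ on $[2,u_1]$. ∎

### 3.2 Exact order

Part 1) of Lemma 3.5 fails near $p=0$. We deal with vertices of small weight by deleting them at random and passing to the convex hull of the remaining vertices.

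**Theorem 3.6.** *There is an absolute constant $C_2$ such that $\Lambda_r\le C_2\gamma^rr^{-r-1/2}$.*

*Proof.* Let $Z=\Lambda_r(r/\gamma)^r$, so that $Z\le1$ by Theorem 3.2. We may assume that $r$ is large and that $Z\ge r^{-1/2}$. Choose a polytopal $G$ and $\mathbf x\ge0$ with
$$
\sum_vx_v=r,\qquad w(G,\mathbf x)\ge Z\gamma^r/2 .
$$
After a small perturbation, the vertices of the polytope are in general position.

Define $p_v\in[0,1)$ by $a\sqrt{p_v}/(1-p_v)=x_v$. Lemma 3.4, part 1), gives
$$
\Psi(G,\mathbf p)\ge a^{-r}w(G,\mathbf x)(1-\mathbf p)^V=\frac{w(G,\mathbf x)}{(ea)^r}\prod_vM(p_v)\ge\frac Z2\Big(\frac\kappa a\Big)^r\prod_vM(p_v). \tag{5}
$$

Next we bound $\Psi(G,\mathbf p)$ from above. Let $U=\{v:p_v\ge1/3\}$. The weight $x_v=\rho$ corresponds to $p_v=s$. Since $s/\rho>1.06$, we can fix $\varepsilon>0$ such that $|x_v-\rho|\le\varepsilon$ implies $p_v\ge1/3$ and $p_v\ge1.06\,x_v$. By Theorem 3.2, these vertices have total weight at least $r-C_\varepsilon\log(2\sqrt r)$. Therefore, for large $r$,
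$$
\sum_{v\in U}p_v\ge1.05\,r. \tag{6}
$$

Form a random set $W$ by taking all of $U$, and each $v\notin U$ independently with probability $3p_v$. By (6), $|W|>r$. Hence the convex hull of $W$ is a simplicial $r$-polytope with vertex set $W$. Let $G_W$ be its facet hypergraph. Every face of $G$ contained in $W$ is a face of $G_W$.

Put $p'_v=\max\{p_v,1/3\}$ for $v\in W$. Sampling first $W$ and then $S_{\mathbf p'}\subseteq W$ produces the distribution of $S_{\mathbf p}$. Consequently,
$$
\Psi(G,\mathbf p)\le\mathbb E\,\Psi(G_W,\mathbf p'). \tag{7}
$$

Let $u_v=(1+p'_v)/(1-p'_v)$ and $\sigma=\sum_{v\in W}u_v$. The definition of $\Lambda_r$, the inequality $et\le e^t$ and the identity $a^2=\kappa c$ give
$$
w(G_W,\mathbf u)\le\Lambda_r\sigma^r=Z\Big(\frac\kappa c\Big)^r\Big(\frac{ec\sigma}r\Big)^r\le Z\Big(\frac\kappa a\Big)^{2r}e^{c\sigma}.
$$
By (6) and Lemma 3.4, part 2), it follows that
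$$
\Psi(G_W,\mathbf p')\le\frac{10\sqrt Z}r\Big(\frac\kappa a\Big)^r|W|^{3/4}\prod_{v\in W}N(p'_v). \tag{8}
$$

Harris' inequality [10] states that an increasing and a decreasing function of independent Bernoulli variables have nonpositive covariance. Here $|W|^{3/4}$ is increasing, and the product in (8) is decreasing because $N(1/3)<1$. Together with Jensen's inequality and Lemma 3.5, this yields
$$
\begin{aligned}
\mathbb E\Big[|W|^{3/4}\prod_{v\in W}N(p'_v)\Big]
&\le(\mathbb E|W|)^{3/4}\prod_{v\in U}N(p_v)\prod_{v\notin U}\big(1-3p_v+3p_vN(1/3)\big)\\
&\le(\mathbb E|W|)^{3/4}\prod_{v\in V}M(p_v).
\end{aligned}
$$
Since $p_v\le x_v/a$, we have $\mathbb E|W|\le3\sum_vp_v\le3r/a<13r$. Combining these estimates with (5), (7) and (8), we obtain
$$
\frac Z2\le\frac{10\sqrt Z}{r}(13r)^{3/4}.
$$
Thus $Z\le400\cdot13^{3/2}\,r^{-1/2}$. ∎

Theorems 3.3 and 3.6 together prove (1).

## 4 Low dimensions

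We return to the normalization $\sum_vx_v=1$. At an optimal weighting of an $r$-graph, the first-order conditions give $\partial w/\partial x_v=r\lambda$ whenever $x_v>0$. The following averaging argument is standard in the setting of [8].

**Lemma 4.1.** *Let $\mathbf x$ be an optimal weighting of a sphere $r$-graph $G$, with support $W$ of size $k$. Let $H$ be the $(r-1)$-graph on $W$ formed by the faces of size $r-1$. Then*
$$
\lambda(G)\le\frac{2\lambda(H)}{rk}\le\frac2{rk^r}\binom k{r-1}. \tag{9}
$$
*In particular, $k\le2r^r/r!$, and only finitely many Lagrangians of sphere $r$-graphs occur for each $r$.*

*Proof.* Each face of size $r-1$ lies in two edges. Hence
$$
rk\lambda(G)=\sum_{v\in W}\frac{\partial w}{\partial x_v}(G,\mathbf x)\le2w(H,\mathbf x).
$$
The second inequality in (9) is Maclaurin's inequality. The bound on $k$ follows from $\lambda(G)\ge r^{-r}$. Finally, $\lambda(G)$ is the Lagrangian of the subgraph induced on $W$, for which there are finitely many possibilities. ∎

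### 4.1 Complete hypergraphs

Let $g(i)=i^i\lambda(K^i_{i+1})=i^i/(i+1)^{i-1}$ for $i\ge1$. Maximizing $t^i(1-t)^j$ shows that
$$
r^r\lambda(K^i_{i+1}*K^j_{j+1})=g(i)g(j)\qquad(i+j=r). \tag{10}
$$

**Theorem 4.2.** *For $2\le r\le5$, the boundary $K^r_{r+1}$ of the simplex is the unique sphere $r$-graph with the largest Lagrangian. For every $r\ge6$, some polytopal $r$-graph has a larger Lagrangian.*

*Proof.* For $r\ge6$, we use (10) with $i=3$. When $r=6$,
$$
g(3)^2=\frac{729}{256}>\frac{46656}{16807}=g(6).
$$
The sequence $g(r)/(r+1)=(r/(r+1))^r$ is decreasing. So for $r\ge7$,
$$
\frac{g(r)}{g(r-3)}\le\frac{r+1}{r-2}\le\frac85<\frac{27}{16}=g(3).
$$

Now let $r\le5$, and keep the notation of Lemma 4.1. If $k\le r+1$, then $\lambda(G)\le\lambda(K^r_{r+1})$, with equality only if $G$ contains $K^r_{r+1}$. In that case $G=K^r_{r+1}$, since a sphere does not properly contain a sphere of the same dimension.

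Assume $k\ge r+2$. For $r=2,3,4$, the right side of (9) equals, respectively,
$$
\frac1k\le\frac14,\qquad\frac{k-1}{3k^2}\le\frac4{75},\qquad\frac{(k-1)(k-2)}{12k^3}\le\frac5{648}.
$$
These bounds are smaller than $1/3$, $1/16$ and $1/125$. It remains to show that $\lambda(G)<1/1296$ when $r=5$ and $k\ge7$.

*Case $k\ge8$.* Let $J$ be any $j$-graph on $m$ vertices. Take a heaviest vertex $v$ in an optimal weighting, and let $J_v$ be its link. The first-order condition at $v$ gives
$$
j\lambda(J)\le(1-1/m)^{j-1}\lambda(J_v).
$$
Apply this to $H$, and then to the resulting link. We arrive at a graph that is empty or is contained in the link of a two-element face of the triangulated $4$-sphere. Such a link is a two-dimensional homology sphere, hence a $2$-sphere. The graph is therefore planar, and its Lagrangian is at most $3/8$ by [13]. Thus
$$
\lambda(H)\le\frac14\Big(\frac{k-1}k\Big)^3\cdot\frac13\Big(\frac{k-2}{k-1}\Big)^2\cdot\frac38 .
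$$
By (9),
$$
\lambda(G)\le\frac{(k-1)(k-2)^2}{80k^4}.
$$
This function decreases when $k^2-8k+8>0$, and so for $k\ge8$. Its value at $k=8$ is $63/81920<1/1296$.

*Case $k=7$.* Let $\Gamma$ be the graph on $W$ whose edges are the pairs $\{v,v'\}$ with $W\setminus\{v,v'\}\in E$. We claim that $\Gamma$ is bipartite.

Orient the sphere and fix an order of $W$. For an edge $vv'$ of $\Gamma$, list first $v$, then $v'$, and then the facet $W\setminus\{v,v'\}$ in a positive order. Let $\omega(v,v')$ be the sign of this permutation of $W$. Clearly $\omega(v,v')=-\omega(v',v)$. Suppose that $vv'$ and $vv''$ are distinct edges of $\Gamma$, and let $A=W\setminus\{v,v',v''\}$ be given any order. The ordered facets $(v'',A)$ and $(v',A)$ have opposite orientations. The permutations $(v,v',v'',A)$ and $(v,v'',v',A)$ also have opposite signs. Hence $\omega(v,v')=\omega(v,v'')$. So $\omega$ depends only on its first argument and is a proper $2$-colouring, which proves the claim.

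Let the colour classes have sizes $i+1$ and $j+1$, where $i+j=5$. Every vertex of $W$ lies in an edge of $G$ inside $W$, so $i,j\ge1$. The subgraph induced on $W$ is contained in $K^i_{i+1}*K^j_{j+1}$. By (10),
$$
5^5\lambda(G)\le\max\{g(1)g(4),\,g(2)g(3)\}=\frac94<\frac{3125}{1296}. \qquad ∎
$$

### 4.2 Sparse hypergraphs

For completeness, we explain the computations in [5]. Only a standard lemma is needed.

**Proposition 4.3.** *Let $G\ne K_4^3$ be a sphere $3$-graph. Then $\lambda(G)=4/81$ if $G$ has a vertex of degree three, and $\lambda(G)=1/27$ otherwise.*

*Proof.* In an optimal weighting with minimal support, any two vertices of the support lie in a common edge [9]. By planarity, the support has at most four vertices. It spans at most three edges, since $G\neq K_4^3$. One or two edges on four vertices have Lagrangian $1/27$. Three edges on four vertices form a cone over the boundary of a triangle, with Lagrangian $\max_t t(1-t)^2/3=4/81$. Since vertex links are cycles, such a cone occurs in $G$ exactly when some vertex has degree three. ∎

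All degrees in the subdivided icosahedra of [5] are five or six. Their Lagrangian is therefore exactly $1/27$.

## 5 Conclusions

The largest Lagrangian of a simplicial $r$-polytope has order $\gamma^rr^{-r-1/2}$, and the same base $\gamma$ governs all triangulated spheres. The simplex is extremal precisely for $r\le5$.

Two questions are left open. First, the proof of Theorem 3.6 uses shellings and convex hulls, so a gap of order $\sqrt r$ remains for non-polytopal spheres. Second, we do not know the exact value of $\Lambda_r$ for $r\ge6$. In particular, it would be interesting to know whether, for even $r$, it is always attained by a cyclic polytope with equal weights.
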